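# ON THE EXACT AMOUNT OF LINEAR INFORMATION NEEDED TO SOLVE A LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many adaptively chosen linear functionals of a real $n\times n$ matrix $A$ are needed to solve $Ax=b$ for a known $b\ne0$. For every open class of nonsingular matrices the answer is exactly $n(n+1)/2$. It stays the same if randomization and a sufficiently small error are allowed. For symmetric positive definite matrices with condition number at most $n^2$, an error polynomially small in $n$ already requires this number. For exact or sufficiently accurate solution we also find the minimum for positive definite matrices with any linear structure, and we show that some open classes of symmetric indefinite matrices require only $n^2/4+O(n)$ functionals.

## 1. INTRODUCTION

Traub and Woźniakowski [80] studied optimal algorithms for $Ax=b$ based on the Krylov information $b,Ab,\dots,A^kb$. They ended by asking what happens when *arbitrary* linear functionals of $A$ may be evaluated, each chosen in view of the earlier values. In particular, they asked for the least number $s$ of functionals from which the exact solution can be found, and they quoted the bound $s\le (n+1)(n+2)/2-1$ from Rabin [72]. Rabin had treated the special model in which each functional is the scalar product of one equation with a vector.

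Matrix-vector multiplications are now well understood. See Nemirovsky and Yudin [83], Chou [87] and Nemirovsky [92] for deterministic algorithms, and Braverman et al. [20], Dereziński, Epperly and Meyer [26] and Shamir [26] for randomized ones. Less has been published on general functionals. Childs, Hung and Li [21] give a lower bound of order $n^2$ for functionals $u^TAv$ over finite fields. Kacham and Woodruff [23] give tradeoffs between the number of general functionals and the number of rounds for low-rank problems. Neither work yields an exact count.

One difficulty is that $n$ functionals suffice to *verify* a solution. A lower bound must therefore use the order in which information is gathered. It must also use linearity, since $O(\log n)$ adaptive continuous functionals recover the whole matrix to any accuracy (Krieg, Novak and Ullrich [24]).

Our main result is that
$$s=n(n+1)/2$$
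for every class of nonsingular matrices with nonempty interior, and for each of the five classes of Traub and Woźniakowski. Not one functional can be saved by randomization or by allowing a sufficiently small error. If $b$ must also be learned through functionals, Rabin's count is the exact minimum.

The idea is as follows. Suppose that $A$ is symmetric positive definite and that one functional is omitted. Then a line of matrices shares the information, and hence the solution. This line must contain a singular matrix for which the system is still consistent. Such matrices form a set of codimension two. We show that the lines left by adaptive linear information almost never meet a set so small, however irregular the adaption is.

The same idea shows how the properties of a class affect the minimum, for exact or sufficiently accurate solution.

- For positive definite matrices with any linear structure, adaption is useless. The minimum is the number of linear parameters on which the solution depends. For a connected sparsity graph with $e$ edges it is $n+e$.
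- The lack of symmetry costs nothing for dense matrices. It also costs nothing for a connected chordal graph, if $A+A^T$ is positive definite and $b$ is a coordinate vector.
- Indefiniteness can *halve* the minimum, if subspaces on which $A$ is positive and negative are known.

For the five classes we make the accuracy explicit. If the bound $M$ on the condition number is at least $n^2$, then a residual $\varepsilon\le cn^{-18}$ requires all $n(n+1)/2$ functionals. For fixed $M>1$, $(1-o(1))n^2/2$ functionals are required as soon as $\ln(1/\varepsilon)/n\to\infty$, whereas $o(n^2)$ suffice if $\ln(1/\varepsilon)/n\to0$. We do not determine the minimum at every accuracy. Functionals and arithmetic are exact throughout.

Section 2 contains the definitions and Section 3 the upper bounds. The main result is proved in Section 4. Sections 5 and 6 treat structured and indefinite matrices, and Section 7 gives the explicit bounds. Section 8 applies the method to nonlinear equations and eigenvalues. In Section 9 we show that Krylov information need not be exactly optimal at lower accuracy. Section 10 lists open problems.

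## 2. BASIC CONCEPTS

A *problem* consists of a class $F$, lying in a finite dimensional real vector space, and a solution operator $S:F\to\mathbb R^k$. Unless stated otherwise, $F$ consists of nonsingular $n\times n$ matrices, $n\ge2$, and $S(A)=A^{-1}b$ for a known $b$ with $\|b\|=1$. In this case $x$ is an *$\varepsilon$-approximation* if
$$\|Ax-b\|\le\varepsilon. \tag{2.1}$$
For other problems we require $\|x-S(A)\|\le\varepsilon$.

*Adaptive linear information of cardinality $s$* is a map
$$N(A)=(y_1,\dots,y_s),\qquad y_i=L_i(A;y_1,\dots,y_{i-1}), \tag{2.2}$$
where $L_i$ is linear in $A$. An *algorithm* produces $x=\phi(N(A))$. The maps $L_i$ and $\phi$ are everywhere defined and Borel, and may depend on $b$, $F$ and $\varepsilon$. The nonempty sets $N^{-1}(y)$ are affine subspaces, which we call *fibers*.

In a *randomized* algorithm, $N$ and $\phi$ also depend measurably on a random parameter. For every $A\in F$ it must produce an $\varepsilon$-approximation with probability at least $1/2$.

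Let $s(F,\varepsilon)$ and $s^{\rm ran}(F,\varepsilon)$ be the minimal cardinalities for deterministic and randomized algorithms. Put
$$s_0(F)=s(F,0),\qquad s_*(F)=\sup_{\varepsilon>0}s^{\rm ran}(F,\varepsilon). \tag{2.3}$$
Clearly $s_*(F)\le s_0(F)$. If both are equal to $\sigma$, we say that the problem has *exact index* $\sigma$. Then
$$s(F,\varepsilon)=s^{\rm ran}(F,\varepsilon)=\sigma$$
for all sufficiently small $\varepsilon\ge0$.

We write $d_n=n(n+1)/2$. For $M>1$ and $0<\rho<1$, the five classes mentioned above are
$$\begin{aligned}
F_1&=\{A=A^T>0:\ \operatorname{cond}A\le M\}, & F_4&=\{A=A^T:\ \|I-A\|\le\rho\},\\
F_2&=\{A=A^T:\ \operatorname{cond}A\le M\}, & F_5&=\{A:\ \|I-A\|\le\rho\},\\
F_3&=\{A:\ \operatorname{cond}A\le M\}.
\end{aligned}$$
We always take $\rho=(M-1)/(M+1)$, so that each of them contains $F_4$.

**Remark 2.1**

Our lower bounds on $s_*$ are proved on compact subclasses. On such a subclass, (2.1) and the criterion $\|x-A^{-1}b\|\le\varepsilon$ are equivalent up to a constant factor in $\varepsilon$. Invertible linear changes of the data or of the solution are harmless for the same reason. ∎

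**Remark 2.2**

For deterministic algorithms our lower bounds need no measurability. Each is proved on a semialgebraic subclass with a semialgebraic criterion. Call a list of functionals and values *winning* if success can be forced with the remaining evaluations. By backward induction and the Tarski–Seidenberg theorem, the winning lists form semialgebraic sets. If any successful algorithm exists, semialgebraic choice therefore gives a Borel one. ∎

## 3. ELIMINATION INFORMATION

The construction in this section is Rabin's. We adapt it to known right-hand sides.

**Lemma 3.1**

Let $A$ be nonsingular.

(i) If $R$ is a known $n\times m$ matrix of rank $m$, then $A^{-1}R$ can be found from $d_n+m(m-1)/2$ functionals of $A$.

(ii) If $b$ is unknown, then $A^{-1}b$ can be found from $n(n+3)/2$ functionals of $(A,b)$.

**Proof**

(i) Let $u_1,\dots,u_{n-m}$ be a basis of the orthogonal complement of the range of $R$. Put
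$$V_0=\mathbb R^n,\qquad V_i=\{z\in V_{i-1}:u_i^TAz=0\}.$$
Then $\dim V_i=n-i$. We find $V_i$ by evaluating $u_i^TAz$ on a basis of $V_{i-1}$, which takes $n-i+1$ functionals.

Let the columns of $Y$ be a basis of $V_{n-m}$. Then $AY=RC$ for a nonsingular $C$, which is found from $m^2$ more functionals. Finally $A^{-1}R=YC^{-1}$. The total is $d_n-d_m+m^2$.

(ii) Apply the same process to the rows of $[A,-b]$. Its kernel is found from $(n+1)+n+\dots+2$ functionals. ∎

**Remark 3.1**

Let $R=e_n$ and $u_i=e_i$. Suppose that $A=LU$ with $L$ unit lower triangular and $U$ upper triangular. Then $V_{i-1}$ has a basis
$$z_j\in e_j+\operatorname{span}(e_1,\dots,e_{i-1}),\qquad j\ge i,$$
and $e_i^TAz_j=U_{ij}$. So the information consists of the entries of $U$. Entries known to vanish need not be evaluated. ∎

## 4. OPTIMALITY OF THE ELIMINATION INFORMATION

We first prove a general lower bound. Let $E$ be a Euclidean affine space of dimension $d\ge1$, with a chosen origin. Information on $E$ is *normal* if it has the form
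$$y_i=\langle h_i,a\rangle,\qquad h_i=h_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,d-1,$$
where $h_1,\dots,h_{d-1}$ are orthonormal for every $y$. Its fibers are lines $\ell_y$, one for each $y\in\mathbb R^{d-1}$.

Any information of cardinality less than $d$, restricted to $E$, is a function of some normal information. Indeed, we may orthonormalize the functionals as they occur, skip those whose values are already determined, and add new ones at the end.

We write $|\cdot|$ for Lebesgue outer measure and $\omega$ for the volume of the unit ball in $\mathbb R^{d-1}$. Let $\mathcal H$ be the $(d-1)$-dimensional spherical Hausdorff measure, defined through the sums $\sum\omega r_j^{d-1}$ over covers by small balls. It equals surface area on smooth hypersurfaces (Federer [69], 3.2.26). It vanishes on semialgebraic sets of dimension at most $d-2$.

**Lemma 4.1**

Let $N$ be normal.

(i) For every Borel function $f\ge0$,
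$$\int_Ef=\int_{\mathbb R^{d-1}}\Big(\int_{\ell_y}f\Big)\,dy.$$

(ii) The image under $N$ of a ball of radius $r$ has measure $\omega r^{d-1}$. Hence $|N(Z)|\le\mathcal H(Z)$ for every $Z\subset E$.

**Proof**

(i) Slice $E$ by the parallel hyperplanes $\langle h_1,a\rangle=y_1$. On each of them the remaining functionals form normal information. Apply Fubini's theorem and induction on $d$.

(ii) The distance from a point $c$ to $\ell_y$ is $\|z\|$, where
$$z_i=y_i-\langle h_i(y_1,\dots,y_{i-1}),c\rangle .$$
The map $y\mapsto z$ shifts each coordinate by a function of the preceding ones, so it preserves Lebesgue measure. This proves the first claim. The second follows by covering $Z$ with balls. ∎

Part (i) is familiar from the average case analysis of adaption; see Wasilkowski and Woźniakowski [84]. Part (ii) says that $N$ enlarges sets no more than an orthogonal projection does, although $N$ need not be continuous.

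Let $D\subset E\cap F$ be a closed ball of $E$. We call a line in $E$ a *level line* if it meets $D$ in a segment of positive length on which $S$ is constant.

**Theorem 4.1**

Let $S$ be real analytic in a neighborhood of $D$ in $E$. Suppose that a set $Z\subset E$ with $\mathcal H(Z)=0$ meets every level line. Then $s_*(F)\ge d$.

Note that $Z$ may lie far outside $F$.

**Proof**

Fix $\eta>0$. Cover $Z$ by countably many open balls with $\sum\omega r_j^{d-1}<\eta$, and let $O$ be their union. By Lemma 4.1, $|N(O)|<\eta$ for every normal $N$.

Let $\lambda(\varepsilon)$ be the supremum of the length of the set
$$\{a\in\ell\cap D:\ \|S(a)-x\|\le\varepsilon\}$$
over all $x$ and all lines $\ell$ which miss $O$. We claim that $\lambda(\varepsilon)\to0$ as $\varepsilon\to0$.

Otherwise there are $\varepsilon_j\to0$, points $x_j$, and lines $a_j+th_j$ missing $O$, with $a_j\in D$ and $\|h_j\|=1$, for which these lengths exceed some $c>0$. The $x_j$ are bounded, so we may assume that $(a_j,h_j,x_j)\to(a,h,x)$.

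The parameters $t$ which belong to infinitely many of the sets have measure at least $c$. For them, $a+th\in D$ and $S(a+th)=x$. By analyticity, $a+th$ is a level line, so it meets $O$. Since $O$ is open, so do the lines $a_j+th_j$ for large $j$. This contradiction proves the claim.

Now take a deterministic algorithm with fewer than $d$ functionals. We may assume that its information is normal. If $r$ is the radius of $D$, Lemma 4.1 shows that the algorithm succeeds on a subset of $D$ of volume at most
$$2r\eta+\omega r^{d-1}\lambda(\varepsilon).$$
This bound does not depend on the algorithm. Choose $\eta$, and then $\varepsilon$, to make it less than half the volume of $D$. Averaging over the random parameter, we see that every randomized algorithm has success probability less than $1/2$ at some point of $D$. ∎

We now prove the main result.

**Theorem 4.2**

(i) Let $F$ be a class of nonsingular matrices with nonempty interior, and let $R$ be a known $n\times m$ matrix of rank $m\ge1$. Then $S(A)=A^{-1}R$ has exact index
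$$\frac{n(n+1)}2+\frac{m(m-1)}2 .$$

(ii) Let $F$ be a class of pairs $(A,b)$ with nonempty interior and with $A$ nonsingular. Then $S(A,b)=A^{-1}b$ has exact index $n(n+3)/2$.

**Proof**

Lemma 3.1 gives the upper bounds.

(i) Let $A_0$ be an interior point, and choose a nonsingular $T$ with $TR=\binom{I_m}{0}$. Replacing $A$ by $TAA_0^{-1}T^{-1}$, we may assume that $A_0=I$ and $R=\binom{I_m}{0}$. Let $E$ consist of the matrices
$$A=\begin{pmatrix}A_{11}&A_{21}^T\\ A_{21}&A_{22}\end{pmatrix},\qquad A_{22}=A_{22}^T, \tag{4.1}$$
where the $m\times m$ block $A_{11}$ is arbitrary. Its dimension is $d=d_n+m(m-1)/2$. Take a ball $D$ about $I$ so small that, on $D$, $A_{22}>0$ and the upper block $X_1$ of $X=A^{-1}R$ is nonsingular.

Let $A+tH$ be a level line, with $A\in D$. Then $(A+tH)X=R$ on an interval, so $HX=0$. If $H_{22}=0$, then $H_{21}X_1=0$ gives $H_{21}=0$, and then $H_{11}X_1=0$ gives $H=0$. Hence $H_{22}\ne0$. In particular, for $m=n$ there are no level lines and we take $Z=\emptyset$.

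Let $m<n$. The symmetric matrix $A_{22}^{-1/2}H_{22}A_{22}^{-1/2}$ has a nonzero real eigenvalue. So the line contains a matrix $\tilde A$ with $u^T\tilde A_{22}=0$ for some unit vector $u$. From
$$\tilde A_{21}X_1+\tilde A_{22}X_2=0$$
we get $u^T\tilde A_{21}=0$. Thus the line meets
$$Z=\{A\in E:\ u^T[A_{21},A_{22}]=0\ \text{ for some unit vector } u\in\mathbb R^{n-m}\}.$$
For fixed $u$ these are $n$ independent linear conditions, and $u$ has $n-m-1$ parameters. Hence $\dim Z\le d-m-1\le d-2$, and Theorem 4.1 applies.

(ii) Replacing $A$ by $AA_0^{-1}$, we may assume that $(I,b_0)$ is an interior point. Let $E$ consist of the pairs with symmetric $A$, so that $d=d_n+n$. Take a small ball about $(I,b_0)$.

The direction $(H,h)$ of a level line satisfies $Hx=h$, so $H\ne0$. As before, the line contains a pair with $u^T[\tilde A,\tilde b]=0$ for some unit vector $u$. These are $n+1$ conditions with $n-1$ parameters, so such pairs have codimension at least two. Apply Theorem 4.1. ∎

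For $m=1$ and $A_0=I$ we may take $T$ orthogonal. The proof of (i) then uses only symmetric matrices near $I$, and these belong to $F_4$. This gives

**Corollary 4.1**

Each of the classes $F_1,\dots,F_5$ has exact index $n(n+1)/2$. ∎

## 5. POSITIVE DEFINITE MATRICES WITH LINEAR STRUCTURE

Let $\mathcal L$ be any linear space of symmetric matrices. Let $F$ be a nonempty relatively open subset of an affine space $A_0+\mathcal L$, consisting of symmetric positive definite matrices. Sparse, Toeplitz and finite element matrices give classes of this kind.

We allow several right-hand sides, and we may ask for only part of the solution. Thus let
$$S(A)=CA^{-1}R \tag{5.1}$$
for known matrices $C$ and $R$. Writing $\partial_H$ for the derivative in the direction $H$, define
$$\mathcal L_0=\{H\in\mathcal L:\ \partial_HS=0\text{ on }F\}.$$
Since $S$ is rational, $\partial_HS$ then vanishes at every nonsingular point of $A_0+\mathcal L$. For $S(A)=A^{-1}b$, the space $\mathcal L_0$ consists of those $H$ which annihilate all the solutions $A^{-1}b$.

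**Theorem 5.1**

The problem (5.1) has exact index $\dim\mathcal L-\dim\mathcal L_0$. This cardinality is attained by nonadaptive information.

**Proof**

The segment between two positive definite matrices is positive definite. So $S(A)$ depends only on $A$ modulo $\mathcal L_0$, and this gives the upper bound.

For the lower bound take $A_0\in F$, write $\mathcal L=\mathcal L_0\oplus\mathcal L_1$, and put $E=A_0+\mathcal L_1$. We may assume that $d=\dim E\ge1$. Let $D$ be a small ball about $A_0$.

On $E$ write $S=P/Q$, where the polynomial $Q$ and the entries of $P$ have no common factor. Then
$$Z=\{P=0,\ Q=0\}$$
has dimension at most $d-2$, and $Q$ divides the determinant.

Let $A+tH$ be a level line, with $A\in D$. On the whole line we have $P=S(A)\,Q$. It is therefore enough to show that $Q$ has a real zero on the line.

For every $K\in\mathcal L_1$ the zeros of $\det(A+tK)$ are real. Hence, with $k=\deg Q$,
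$$Q(A+tK)=Q(A)\prod_{j=1}^k(1+t\theta_j(K)), \tag{5.2}$$
where the $\theta_j(K)$ are real and some may vanish. The function
$$g(K)=\sum_j\theta_j(K)^2=-\partial_K^2\ln|Q|(A)$$
is thus a nonnegative quadratic form.

Suppose that $Q$ has no zero on the line. Then $g(H)=0$, so $g(K+tH)=g(K)$ for all $K$ and $t$. By (5.2), the polynomial $t\mapsto Q(A+K+tH)$ is bounded, hence constant. (This step is a standard fact on hyperbolic polynomials; see Gårding [59].)

It follows that $S(A'+tH)$ is a polynomial in $t$ for every $A'\in D$. On the other hand,
$$(A'+tH)^{-1}=A'^{-1/2}\big(I+tA'^{-1/2}HA'^{-1/2}\big)^{-1}A'^{-1/2}$$
stays bounded as $t\to\infty$, because the matrix multiplying $t$ is symmetric. So the polynomial is constant, and $\partial_HS=0$ on $D$.

Since $S$ is invariant along $\mathcal L_0$, the derivative $\partial_HS$ vanishes on an open subset of $A_0+\mathcal L$. Thus $H\in\mathcal L_0\cap\mathcal L_1=\{0\}$, a contradiction. Theorem 4.1 completes the proof. ∎

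Let $G$ be a graph on $\{1,\dots,n\}$. A matrix *has pattern $G$* if its off-diagonal entries vanish outside the edges of $G$.

**Corollary 5.1**

Let $G$ be connected, with $e$ edges.

(i) For every unit vector $b$, every nonempty relatively open class of symmetric positive definite matrices with pattern $G$ has exact index $n+e$.

(ii) Let $G$ be chordal and let $b$ be a coordinate vector. Then the class of all matrices with pattern $G$ and $A+A^T>0$ also has exact index $n+e$, although it has $n+2e$ parameters.

**Proof**

(i) We first show that no component $x_i$ of $x=A^{-1}b$ vanishes identically. Take a shortest path from $i$ to the support of $b$. Let it have length $l$, end at $j$, and have adjacency matrix $J$. For $A=I-tJ$ we get $x_i=t^lb_j+O(t^{l+1})$.

Now let $HA^{-1}b$ vanish identically. Differentiating in the direction $e_ie_i^T$ gives $x_iHA^{-1}e_i=0$. At a matrix for which all $x_i\ne0$, this yields $H=0$. So $\mathcal L_0=\{0\}$.

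(ii) The lower bound follows from (i). A chordal graph has a perfect elimination ordering which ends at any prescribed vertex, and elimination in this ordering creates no fill (Rose [70]). Order the vertices in this way, with $b=e_n$. All principal minors of $A$ are nonzero, so Remark 3.1 gives the solution from $n+e$ functionals. ∎

**Example 5.1**

Let $\mathcal L$ contain all symmetric matrices and let $S(A)=b^TA^{-1}b$. Then $\partial_HS=-x^THx$, where $x=A^{-1}b$ ranges over an open set. Hence $\mathcal L_0=\{0\}$. This single number needs as many functionals as the whole matrix. ∎

## 6. INDEFINITE MATRICES

For Krylov information, Traub and Woźniakowski [80] found that indefinite systems are much harder than definite ones. With general functionals and high accuracy the order can be reversed.

Fix a decomposition $b^\perp=U_+\oplus U_-$ with dimensions $k_+\ge k_-$. Let $F$ be the class of nonsingular symmetric matrices which are positive definite on $U_+$ and negative definite on $U_-$. Every nonsingular symmetric $A$ with $b^TA^{-1}b\ne0$ has a neighborhood of this form among the symmetric matrices.

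**Theorem 6.1**

For this class,
$$d_n-k_+k_-\ \le\ s_*(F)\ \le\ s_0(F)\ \le\ d_n-k_+k_-+k_- .$$
In particular, if $k_+-k_-\le1$, then $s_*(F)$ and $s_0(F)$ are $n^2/4+O(n)$.

**Proof**

(i) We first prove the lower bound. After a congruence, $b=e_1$ and $U_\pm$ are coordinate subspaces. Let $E$ consist of the matrices (4.1) with $m=1$ and $A_{22}=\operatorname{diag}(A_+,A_-)$. Its dimension is $d_n-k_+k_-$. Let $D$ be a small ball about $\operatorname{diag}(1,I,-I)$.

As in Theorem 4.2, a level line has $H_{22}\ne0$. Since both $A_+$ and $A_-$ are definite, the line contains a matrix with $u^T[\tilde A_{21},\tilde A_{22}]=0$ for a unit vector $u$ in $U_+$ or in $U_-$. These are $k_\pm+1$ conditions with $k_\pm-1$ parameters. Theorem 4.1 applies.

(ii) For the upper bound, regard $A$ as a nondegenerate symmetric form $a$ on a space of dimension $n$, and $b$ as a functional $\beta$. We seek $x$ with $a(x,\cdot)=\beta$. We split off a hyperbolic plane, as in Witt's decomposition.

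Take nonzero $e\in U_+$ and $f\in U_-$, and evaluate $a(e,e)$, $a(e,f)$ and $a(f,f)$. From these values find $v=e+\tau f$ with $a(v,v)=0$. Then $\beta(v)=0$. Also $a(v,f)\ne0$, because the plane is nondegenerate. Another $n-2$ functionals give $a(v,\cdot)$, and hence its kernel $V$.

Both $a$ and $\beta$ descend to $V/\operatorname{span}(v)$. This space has dimension $n-2$, and $a$ is nondegenerate on it. The spaces $U_\pm\cap V$ embed in it as known definite subspaces of $\ker\beta$, of dimensions at least $k_\pm-1$.

Solve the smaller problem, obtaining $z\in V$ with $a(z,\cdot)=\beta$ on $V$. Then
$$a(z,\cdot)-\beta=c\,a(v,\cdot)$$
for a number $c$, which is determined by the single functional $a(z,f)$. The solution is $x=z-cv$.

The reduction costs $n+2$ functionals, which is $n-3$ fewer than $d_n-d_{n-2}$. Perform it $k_-$ times, and then read the remaining form completely. The total saving is
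$$\sum_{j=0}^{k_--1}(n-2j-3)=k_-(n-k_--2)=k_+k_--k_- .\qquad∎$$

## 7. EXPLICIT BOUNDS ON THE ACCURACY

The compactness argument of Section 4 does not say how small $\varepsilon$ must be. We now obtain an explicit bound, without trying to optimize its constants. For $1\le p\le n-1$ let
$$\varepsilon_p=2^{-15}\,n^{-10}\binom{n+4p}{4p}^{-2}\rho^{11n^2/p}. \tag{7.1}$$

**Theorem 7.1**

If $\varepsilon\le\varepsilon_p$, then
$$s^{\rm ran}(F_i,\varepsilon)\ge d_{n-p+1},\qquad i=1,\dots,5.$$

The proof follows the fibers of $N$ to the boundary of the semidefinite cone, and then through $p$ successive faces. It uses a Wishart distribution, as did Braverman et al. [20] for matrix-vector multiplications. We begin with some notation.

For a subspace $V\subset\mathbb R^n$ of dimension $m$, let $\mathbb S(V)$ be the space of symmetric matrices with range in $V$, equipped with the Frobenius norm. Let $\mathcal C(V)$ be its semidefinite cone. Let $\mu_V$ be the probability measure on $\mathcal C(V)$ with density
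$$w(A)=\text{const}\cdot e^{-\operatorname{tr}A}.$$

We use the following standard facts (Muirhead [82], Chapter 3). The measure $\mu_V$ is the law of $\Xi\Xi^T/2$, where $\Xi$ is a standard Gaussian $m\times(m+1)$ matrix. The trace is a gamma variable with parameter $d_m$. The determinant on $V$ is a product of independent gamma variables with parameters $j/2$, $j=2,\dots,m+1$. For a gamma variable $\gamma_a$ and a positive integer $r$,
$$\|\gamma_a\|_r=\big(a(a+1)\cdots(a+r-1)\big)^{1/r}\le a+r/2. \tag{7.2}$$

For $m\ge2$ and Borel $f\ge0$ we also have
$$\int_{\partial\mathcal C(V)}fw\,d\mathcal H=m\,\mathbb E[f(A)\Delta(A)]. \tag{7.3}$$
On the right, $V'$ is a uniformly random hyperplane of $V$, $A$ has law $\mu_{V'}$, and $\Delta$ is the determinant on $V'$ divided by its mean.

To see (7.3), write Lebesgue measure in eigenvalues and eigenvectors. Its density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$, and the gradient of $\lambda_{\min}$ has norm one. Setting $\lambda_{\min}=0$ leaves the corresponding density in dimension $m-1$, multiplied by the determinant. The total mass is the density of $\lambda_{\min}$ at zero. This equals $m$, since translation by $tI$ shows that $\mu_V(\lambda_{\min}>t)=e^{-mt}$.

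**Lemma 7.1**

Let $m\ge2$ and let $N$ be normal information on $\mathbb S(V)$. For each line $\ell_y$ which meets $\mathcal C(V)$, let $A_y$ be an endpoint of $\ell_y\cap\mathcal C(V)$ at which the trace is least. Then
$$\int f(A_y)\,w(A_y)\,dy\le m\,\mathbb E[f\Delta] \tag{7.4}$$
for Borel $f\ge0$, and
$$\int_{\ell_y\cap\mathcal C(V)}w\le(2+4\operatorname{tr}A_y)\,w(A_y). \tag{7.5}$$

**Proof**

On the cone, $\|A\|_F\le\operatorname{tr}A$. So $A_y$ exists, and it can be chosen in a Borel way. It lies on $\partial\mathcal C(V)$. For $\tau>0$,
$$\{y:(fw)(A_y)>\tau\}\subset N\big(\{A\in\partial\mathcal C(V):(fw)(A)>\tau\}\big).$$
Apply Lemma 4.1(ii), integrate over $\tau$, and use (7.3). This gives (7.4).

Write the points of $\ell_y\cap\mathcal C(V)$ as $A_y+tH$, with $t\ge0$, $\|H\|_F=1$ and $\operatorname{tr}H\ge0$. If $\operatorname{tr}H\ge1/2$, the integral in (7.5) is at most $2w(A_y)$. Otherwise
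$$t\le\|A_y\|_F+\|A_y+tH\|_F\le2\operatorname{tr}A_y+t/2,$$
so the segment has length at most $4\operatorname{tr}A_y$. ∎

**Lemma 7.2**

Let $N$ be information on $\mathbb S(\mathbb R^n)$ of cardinality less than $d_{n-p+1}$, and let $\Gamma$ be a Borel union of its fibers. Let $\pi_m$ be the mean of $\mu_V(\Gamma)$ over uniformly random subspaces $V$ of dimension $m$. Then
$$\pi_n^2\le K^{2p}\,\pi_{n-p},\qquad K=2n^3\binom{n+4p}{4p}.$$

**Proof**

Let $n-p+1\le m\le n$. For each $V$ of dimension $m$, the restriction of $N$ to $\mathbb S(V)$ is a function of some normal information, and $\Gamma\cap\mathbb S(V)$ is a union of its lines. Apply Lemma 4.1(i) and (7.5), and then (7.4) with $f=1_\Gamma\cdot(2+4\operatorname{tr})$. Averaging over $V$ gives
$$\pi_m\le m\,\mathbb E\big[1_\Gamma(A)\,(2+4\operatorname{tr}A)\,\Delta(A)\big],$$
where now $V'$ is a uniformly random subspace of $\mathbb R^n$ of dimension $m-1$. By (7.2),
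$$\|2+4\operatorname{tr}A\|_{4p}\le2m^2(1+4p),$$
$$\|\Delta\|_{4p}\le\prod_{j=2}^m\Big(1+\frac{4p}j\Big)=\frac1{1+4p}\binom{m+4p}{4p}.$$
Hölder's inequality yields
$$\pi_m\le K\,\pi_{m-1}^{\,1-1/(2p)}.$$
Iterate this $p$ times and use $(1-1/(2p))^p\ge1/2$. ∎

**Proof of Theorem 7.1**

It suffices to treat $F_4$ and $\varepsilon>0$. Scaling does not change the problem, so we use the class $F=4nF_4$. Suppose that a randomized algorithm succeeds on $F$ with fewer than $d_{n-p+1}$ functionals. We show that $\varepsilon>\varepsilon_p$.

(i) We choose a distribution. Let
$$A=4n(1-\rho)I+\rho W,$$
where $W=\Xi\Xi^T/2$ has law $\mu=\mu_{\mathbb R^n}$. Let $\nu$ be the law of $A$. Then $A\in F$ whenever $\|\Xi\|\le4\sqrt n$. We have
$$\operatorname{Prob}\big(\|\Xi\|>\sqrt n+\sqrt{n+1}+t\big)\le e^{-t^2/2}$$
(Davidson and Szarek [01]), and so $\nu(F)\ge0.95$. We can therefore fix the random parameter so that the algorithm succeeds on a subset of $F$ of $\nu$-measure at least $0.47$.

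Comparing densities, and using $1-\rho\le\ln(1/\rho)$, we get
$$\frac{d\nu}{d\mu}\le\rho^{-d_n}e^{4n^2(1-\rho)}\le\rho^{-5n^2}. \tag{7.6}$$

(ii) We find many fibers on which the residual is small everywhere. Put $\Lambda=10n/\rho$. Call a fiber with output $x$ *steep* if it has a direction $H$ with
$$\|H\|_F=1,\qquad\|Hx\|>\Lambda\varepsilon.$$
Regard $N$ as information on $W$. Complete it to normal information in such a way that, within each steep fiber, all lines have such a direction $H$.

On each of these lines the algorithm succeeds on a set of length at most $2/(\rho\Lambda)$, and the density is at most $w(A_y)$. By (7.4) with $f=1$, the probability of success on a steep fiber is at most $2n/(\rho\Lambda)=1/5$.

Matrices in $F$ have Frobenius norm at most $8n^2$. Suppose that a fiber is not steep and contains a matrix from $F$ on which the algorithm succeeds. Then every $A$ in that fiber satisfies
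$$\|Ax-b\|\le\varepsilon\big(1+\Lambda(\|A\|_F+8n^2)\big). \tag{7.7}$$
Let $\Gamma$ be the union of all fibers on which (7.7) holds throughout. It is Borel, since (7.7) can be tested on a countable dense subset of each fiber. We have shown that $\nu(\Gamma)\ge1/4$. By (7.6),
$$\pi_n\ge\rho^{5n^2}/4. \tag{7.8}$$

(iii) We bound $\pi_{n-p}$ from above. Let $V$ be a uniformly random subspace of codimension $p$. Then $\operatorname{dist}(b,V)$ is distributed as $\|(g_1,\dots,g_p)\|/\|g\|$ for a standard Gaussian $g\in\mathbb R^n$. This ratio is independent of $\|g\|$, and $\|g\|^2\le2n$ with probability at least $1/2$. Therefore
$$\operatorname{Prob}(\operatorname{dist}(b,V)\le t)\le2\operatorname{Prob}\Big(\max_{i\le p}|g_i|\le t\sqrt{2n}\Big)\le2(2t\sqrt n)^p.$$

If $A\in\Gamma\cap\mathcal C(V)$, then $Ax\in V$, and (7.7) gives
$$\operatorname{dist}(b,V)\le\varepsilon\big(1+\Lambda(\operatorname{tr}A+8n^2)\big).$$
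The trace is independent of $V$, and $\|\operatorname{tr}A\|_p\le n^2$ by (7.2). Hence
$$\pi_{n-p}\le2\big(2\sqrt n\,\varepsilon\cdot10n^2\Lambda\big)^p=2\big(200\,n^{7/2}\varepsilon/\rho\big)^p. \tag{7.9}$$

Combining (7.8), (7.9) and Lemma 7.2, we obtain
$$\varepsilon\ge\frac{\rho^{1+10n^2/p}}{6400\,n^{7/2}K^2}>\varepsilon_p .\qquad∎$$

**Corollary 7.1**

There are absolute constants $c,\kappa_0>0$ such that the following statements hold for $i=1,\dots,5$.

(i) If $M\ge n^2$ and $\varepsilon\le cn^{-18}$, then
$$s^{\rm ran}(F_i,\varepsilon)=s(F_i,\varepsilon)=n(n+1)/2.$$

(ii) If $M\ge2$, $\kappa\ge\kappa_0$ and
$$\ln\frac1\varepsilon\ge\kappa\Big(n\sqrt{\frac{\ln M}{M}}+\ln n\Big),$$
then $s^{\rm ran}(F_i,\varepsilon)\ge(1-\theta)^2n^2/2$, where $\theta=(\kappa M\ln M)^{-1/2}$.

**Proof**

For $M\ge2$ we have $\ln(1/\rho)\le4/M$. For (i), take $p=1$ and use $\binom{n+4}4\le n^4$ and Lemma 3.1.

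For (ii), take $p=\lceil\theta n\rceil$. Then
$$\ln\binom{n+4p}{4p}\le4p\ln\frac{4n}p\le4\theta n\ln\frac4\theta+4\ln4n .$$
Consequently
$$\ln(1/\varepsilon_p)=O\big(\sqrt\kappa\,n\sqrt{\ln M/M}+\ln n\big),$$
and $\varepsilon\le\varepsilon_p$ for large $\kappa$. Finally $d_{n-p+1}\ge(1-\theta)^2n^2/2$. ∎

For any fixed $M>1$, choosing $p=\lceil\theta n\rceil$ with a small fixed $\theta$ shows likewise that $(1-o(1))n^2/2$ functionals are needed when $\ln(1/\varepsilon)/n\to\infty$.

## 8. RELATED PROBLEMS

The methods of Brown [69] and Brent [73] solve $n$ nonlinear equations $f(x)=0$ with local quadratic convergence, using $n(n+3)/2$ scalar evaluations per step. We show that no other linear information gives uniformly superlinear convergence at a lower cost per step.

**Corollary 8.1**

Consider a step from $x_0=0$ to $x_1$ which uses $s$ adaptive linear functionals of $f$ and no other knowledge of $f$. Suppose that for $f(x)=A(x-\alpha)$ we have $\|x_1-\alpha\|=o(\|\alpha\|)$ as $\alpha\to0$, uniformly for $A$ near $I$. Then $s\ge n(n+3)/2$.

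**Proof**

Apply the step to $f(x)=Ax-\tau b$, where $(A,b)$ lies in a small ball about $(I,e_1)$. Linear functionals of $f$ are linear functionals of $(A,b)$. As $\tau\to0$, the vector $x_1/\tau$ tends to $A^{-1}b$ uniformly. Use Theorem 4.2(ii). ∎

Our second application rests on the fact that real symmetric matrices with a multiple eigenvalue have codimension two (von Neumann and Wigner [29]).

**Corollary 8.2**

On every nonempty open class of symmetric matrices, the largest eigenvalue has exact index $n(n+1)/2$.

**Proof**

Take a ball on which all eigenvalues are simple. Let $\lambda_1>\dots>\lambda_n$ have unit eigenvectors $v_j$. On a level line $A+tH$ the first two derivatives of $\lambda_1$ vanish, so
$$v_1^THv_1=0,\qquad\sum_{j>1}\frac{(v_j^THv_1)^2}{\lambda_1-\lambda_j}=0 .$$
Hence $Hv_1=0$. On $v_1^\perp$ the matrix $\lambda_1I-A$ is positive definite and $H\ne0$. Therefore $\lambda_1$ is a multiple eigenvalue of $A+tH$ for some real $t$. Theorem 4.1 gives the lower bound, and reading the matrix gives the upper bound. ∎

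## 9. COMPARISON WITH KRYLOV INFORMATION

Traub and Woźniakowski [80, Theorem 6.2] showed that a residual below $\varepsilon$ on $F_4$ requires exactly $\min(n,q(\varepsilon))$ Krylov multiplications, where
$$q(\varepsilon)=\Big\lfloor\frac{\operatorname{arcosh}(1/\varepsilon)}{\operatorname{arcosh}(1/\rho)}\Big\rfloor=O\big(\sqrt M\ln(2/\varepsilon)\big).$$
By symmetry, $k$ multiplications amount to $nk-k(k-1)/2$ functionals. Thus $o(n^2)$ functionals suffice for $F_4$ if $\ln(2/\varepsilon)=o(n/\sqrt M)$. Apart from the factor $\sqrt{\ln M}$ and the term $\ln n$, the accuracy required in Corollary 7.1(ii) is therefore of the right order for this class.

One might expect Krylov information to have minimal cardinality at every accuracy. The following example shows that it does not.

**Example 9.1**

Let $A=I-B\in F_4$ and $\alpha=A^{-1}b$. Fix $n$ and let $\rho\to0$. Split the indices into a set $\mathcal I$ of size $m$ and a set $\mathcal J$ of size $n-m\ge d_m$. Assign the $d_m$ entries of the symmetric block $B_{\mathcal I\mathcal I}$ to distinct indices $j\in\mathcal J$. Let $l_j(B)$ be the entry assigned to $j$, or zero if there is none. Evaluate in turn
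$$\begin{aligned}
y_j&=(Bb)_j+\sqrt\rho\;l_j(B),\quad j\in\mathcal J, &\qquad x_1&=b+y,\\
z_i&=(Bx_1)_i,\quad i\in\mathcal I, &x_2&=x_1+z,\\
w_j&=(Bx_2)_j,\quad j\in\mathcal J,
\end{aligned}$$
where $y$ and $z$ are extended by zeros. This takes $2n-m$ functionals.

We have $x_2=\alpha+O(\rho^{3/2})$, and hence $b+Bx_2=\alpha+O(\rho^{5/2})$. The vector $Bx_2$ equals $w$ on $\mathcal J$ and $z+B_{\mathcal I\mathcal I}z$ on $\mathcal I$. Moreover,
$$(y_j-w_j)/\sqrt\rho=l_j(B)+O(\rho^{3/2}),$$
so the block $B_{\mathcal I\mathcal I}$ is known to within $O(\rho^{3/2})$. Since $z=O(\rho)$, we obtain an $\varepsilon$-approximation with $\varepsilon=C_n\rho^{5/2}$.

For small $\rho$ we have $q(\varepsilon)=2$, so Krylov information uses $2n-1$ functionals. The new information is smaller for $n\ge5$, and $m$ can be taken close to $\sqrt{2n}$. ∎

## 10. OPEN PROBLEMS

We have not located the accuracy at which $s(F_4,\varepsilon)$ first reaches $d_n$. Fix $\rho$. Section 9 shows that this requires $q(\varepsilon)\ge n$, so $\ln(1/\varepsilon)$ must be at least of order $n$. Theorem 7.1 shows that order $n^2$ is enough. We expect the first order to be the correct one.

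**Conjecture 10.1**

There is an absolute constant $C$ such that $s(F_4,\varepsilon)=n(n+1)/2$ whenever $\varepsilon\le1/2$ and $q(\varepsilon)\ge Cn$. ∎

The two bounds in Theorem 6.1 differ by $k_-$, that is, by one functional for each quadratic equation which the algorithm solves. We do not know whether these functionals can be saved.

Finally, the exact index is open for nonsymmetric matrices with a general connected pattern. For the class with $A+A^T>0$, Corollary 5.1 places $s_*$ and $s_0$ between $n+e$ and $n+2e$. If $b$ is a coordinate vector, is the value $n+e$ attained only for chordal graphs?

## REFERENCES

**Braverman et al. [20]** Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B., "The Gradient Complexity of Linear Regression", COLT, 2020. arXiv:1911.02212.

**Brent [73]** Brent, R.P., "Some Efficient Algorithms for Solving Systems of Nonlinear Equations", SIAM J. Numer. Anal. 10, 1973.

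**Brown [69]** Brown, K.M., "A Quadratically Convergent Newton-like Method Based upon Gaussian Elimination", SIAM J. Numer. Anal. 6, 1969.

**Childs, Hung and Li [21]** Childs, A.M., Hung, S.-H. and Li, T., "Quantum Query Complexity with Matrix-Vector Products", arXiv:2102.11349, 2021.

**Chou [87]** Chou, A.W., "On the Optimality of Krylov Information", J. Complexity 3, 1987, 26–40.

**Davidson and Szarek [01]** Davidson, K.R. and Szarek, S.J., "Local Operator Theory, Random Matrices and Banach Spaces", in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

**Dereziński, Epperly and Meyer [26]** Dereziński, M., Epperly, E.N. and Meyer, R.A., "The Matrix-Vector Complexity of $Ax=b$", arXiv:2602.04842, 2026.

**Federer [69]** Federer, H., Geometric Measure Theory, Springer, 1969.

**Gårding [59]** Gårding, L., "An Inequality for Hyperbolic Polynomials", J. Math. Mech. 8, 1959.

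**Kacham and Woodruff [23]** Kacham, P. and Woodruff, D.P., "Lower Bounds on Adaptive Sensing for Matrix Recovery", arXiv:2311.17281, 2023.

**Krieg, Novak and Ullrich [24]** Krieg, D., Novak, E. and Ullrich, M., "How Many Continuous Measurements Are Needed to Learn a Vector?", preprint, 2024.

**Muirhead [82]** Muirhead, R.J., Aspects of Multivariate Statistical Theory, Wiley, 1982.

**Nemirovsky [92]** Nemirovsky, A.S., "Information-Based Complexity of Linear Operator Equations", J. Complexity 8, 1992.

**Nemirovsky and Yudin [83]** Nemirovsky, A.S. and Yudin, D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

**von Neumann and Wigner [29]** von Neumann, J. and Wigner, E., "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen", Phys. Z. 30, 1929.

**Rabin [72]** Rabin, M.O., "Solving Linear Equations by Means of Scalar Products", in Complexity of Computer Computations, Plenum, 1972, 11–20.

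**Rose [70]** Rose, D.J., "Triangulated Graphs and the Elimination Process", J. Math. Anal. Appl. 32, 1970.

**Shamir [26]** Shamir, O., "A Simple Complexity Lower Bound for Solving $Ax=b$", arXiv:2609.10874, 2026.

**Traub and Woźniakowski [80]** Traub, J.F. and Woźniakowski, H., "On the Optimal Solution of Large Linear Systems", report, Columbia University, 1980. Also J. ACM 31, 1984, 545–559. Theorem numbers refer to the report.

**Wasilkowski and Woźniakowski [84]** Wasilkowski, G.W. and Woźniakowski, H., "Can Adaption Help on the Average?", Numer. Math. 44, 1984.
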